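\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ce}{\mathcal{E}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\gr}{\pi^{\mathrm{gr}}}

\title{A Counting Proof of Near-Optimal Experiment Design\\
in Linear non-Gaussian Cyclic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adaptive choice of interventions in a linear non-Gaussian causal model with cycles. Sharifian, Salehkaleybar, and Kiyavash proved that the number of eliminated candidate graphs is an adaptive monotone and adaptive submodular reward, and that the greedy policy attains a $1-1/e$ fraction of the optimal expected reward. We give a short, self-contained proof of the whole theorem by counting the pairs of graphs that an intervention tells apart. Adaptive submodularity follows from swapping two entries of a triple, with no algebra or calculus. The greedy guarantee then follows from one double count, with no appeal to the general theory of adaptive submodular maximization.
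\end{abstract}

\section{Introduction}

When a causal system contains feedback, observational data typically leave many candidate graphs, and experiments are needed to decide among them. Since experiments are costly, each should be chosen in light of the earlier outcomes. For linear non-Gaussian models, Sharifian, Salehkaleybar, and Kiyavash~\cite{SSK} describe the candidates as the perfect matchings of a bipartite graph, with an intervention exposing one edge of the true matching. Their main result~\cite[Theorem~6.6]{SSK} says that the number of eliminated candidates has diminishing returns, and that choosing interventions greedily is near-optimal under a budget.

The existing proofs have two stages. The first writes the benefit of an intervention as a rational function of the outcome counts and verifies by calculation that it is nondecreasing in each count. The second invokes the greedy theorem of Golovin and Krause~\cite{GK}, which needs a proof of its own.

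In this paper, we carry out both stages by counting. Our contributions are the following.

\begin{itemize}
\item We prove diminishing returns by an explicit injection (Section~\ref{sec:pairs}). It uses only the fact that if an intervention tells two graphs apart, then it tells any third graph apart from at least one of them.
\item We derive the $1-1/e$ guarantee, against all adaptive policies, by intersecting two partitions of the candidate set and counting pairs within each piece (Section~\ref{sec:guarantee}).
\item We observe that the same proof covers arbitrary priors and approximately greedy choices (Section~\ref{sec:extensions}).
\end{itemize}

\section{Related Work}

The description of observationally equivalent cyclic models by row permutations goes back to~\cite{LSRH}. The design problem considered here was posed in~\cite{SSK}, where adaptive submodularity is proved twice. One proof deletes the candidates one at a time and rearranges each change in benefit into a sum of squares. The other rescales the outcome counts and computes partial derivatives.

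In active learning, the same reward is called version space reduction. Golovin and Krause~\cite[Section~9]{GK} had proved it adaptive submodular for every prior, also through partial derivatives, and~\cite{Cuong} studied the budgeted guarantee under the name of the maximum Gibbs error criterion. The general greedy theorem~\cite[Section~5]{GK} extends the argument of~\cite{NWF} by running one policy after another and bounding the conditional gains of the concatenated policy; see also~\cite{FS}. For the related edge-cutting reward of~\cite{GKR}, the recent self-contained proof in~\cite{ReCAP} again bounds partial derivatives.

Counting pairs of hypotheses is an established technique for decision trees~\cite{Dasgupta,AH}. Szyfelbein~\cite{Szy} recently combined it with the triangle inequality for separated pairs to simplify logarithmic approximations for complete identification. The inequality in our Lemma~\ref{lem:swap} also has precedents. It can be deduced from an averaged triangle inequality used in facility dispersion~\cite{RRT,BJLY}, or from the interpretation of the Gini index as a variance~\cite{LM}.

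Thus we claim novelty only for the proof, which we have not found in the literature. It is simpler than the proofs in~\cite{SSK,GK} in two respects. First, it never introduces the outcome counts, so there is no rational function to difference or differentiate. Second, although it keeps the outline of~\cite{NWF,GK}, in which one greedy round is compared with each round of a competitor, that comparison becomes a single chain of inequalities between counts. Concatenated policies and lemmas about their conditional gains are not needed.

\section{Preliminaries and Problem Formulation}

Let $\mathbf{x}=W\mathbf{x}+\mathbf{e}$ be a linear model on $n$ variables, where $W$ has zero diagonal, $I-W$ is invertible, and the noises are independent with at most one of them Gaussian. In the formulation of~\cite{SSK}, observational data supply the rows of $I-W$ up to order and scale. A candidate graph $g$ is specified by a perfect matching that assigns to each variable $v$ a row $g(v)$ whose $v$-th entry is nonzero. If $g$ is the true graph, an intervention on $v$ has outcome $g(v)$.

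Write $\Omega$ for the set of candidates and $\ce\subseteq[n]$ for the set of permitted targets. The causal model only motivates this notation: our proof applies to any nonempty finite sets $\Omega$ and $\ce$ and any outcomes $g(v)$.

\begin{definition}[Reward and Utility]
For $\ci\subseteq\ce$ and $g\in\Omega$, the \emph{reward} is the number of eliminated graphs,
\[
f(\ci,g):=\bigl|\{h\in\Omega: h(v)\neq g(v)\text{ for some }v\in\ci\}\bigr|.
\]
A \emph{policy} $\pi$ with budget $K$ selects at most $K$ targets, one per round, each depending on the earlier outcomes. Let $\ci(\pi,g)$ be the set it selects when $g$ is true. With $\Phi$ uniform on $\Omega$, its \emph{utility} is $F(\pi):=\mathbb{E}[f(\ci(\pi,\Phi),\Phi)]$.
\end{definition}

\begin{definition}[Conditional Expected Marginal Benefit]
A \emph{partial realization} $\psi$ lists the outcomes of some graph on a set $\dom(\psi)\subseteq\ce$. Let $\Omega_\psi\neq\emptyset$ be the set of graphs with these outcomes, and put
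\[
\Delta(v\mid\psi):=\mathbb{E}\bigl[f(\dom(\psi)\cup\{v\},\Phi)-f(\dom(\psi),\Phi)\bigm|\Phi\in\Omega_\psi\bigr].
\]
\end{definition}

\begin{definition}[Adaptive Monotonicity and Submodularity~\cite{GK}]
The reward is \emph{adaptive monotone} if $\Delta(v\mid\psi)\ge0$ always holds. It is \emph{adaptive submodular} if $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi'$ extends $\psi$ and $v\notin\dom(\psi')$.
\end{definition}

The \emph{greedy policy} $\gr_t$ runs for $t$ rounds. Having observed $\psi$, it selects a target $v\in\ce$ that maximizes $\Delta(v\mid\psi)$, under any fixed rule for ties. For convenience we allow policies to repeat targets. A repeated target has zero benefit, so this definition includes the greedy policy that maximizes over unused targets.

\section{Adaptive Experiment Design}
\label{sec:design}

We first express the benefit of an intervention as a count of pairs, and then state the guarantee that follows.

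\subsection{Separated Pairs}
\label{sec:pairs}

For $S\subseteq\Omega$ and $v\in\ce$, let
\[
c_v(S):=\bigl|\{(g,h)\in S\times S: g(v)\neq h(v)\}\bigr|
\]
be the number of ordered pairs in $S$ that $v$ tells apart. Suppose that $\psi$ has been observed and $g\in\Omega_\psi$ is true. An intervention on $v$ newly eliminates exactly those $h\in\Omega_\psi$ with $h(v)\neq g(v)$. Averaging over $g$ gives
\begin{equation}\label{eq:delta}
\Delta(v\mid\psi)=\frac{c_v(\Omega_\psi)}{|\Omega_\psi|}.
\end{equation}
We need one property of these counts.\footnote{Appendix~\ref{app:proofs} contains the complete proofs of the lemma and the theorem.}

\begin{lemma}\label{lem:swap}
If $T\subseteq S\subseteq\Omega$ and $v\in\ce$, then $|S|\,c_v(T)\le|T|\,c_v(S)$.
\end{lemma}

Each side counts a separated pair together with a third graph. To pass from left to right, we swap the third graph into the pair whenever it lies outside $T$.

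\subsection{Adaptive Submodularity and the Greedy Guarantee}
\label{sec:guarantee}

\begin{theorem}[{\cite[Theorem~6.6]{SSK}; see also~\cite{GK}}]\label{thm:main}
Under the uniform prior, the reward $f$ is adaptive monotone and adaptive submodular. Moreover, for all $K,t\ge1$ and every policy $\pi$ with budget $K$,
\[
F(\gr_t)\ge\Bigl(1-\bigl(1-\tfrac1K\bigr)^t\Bigr)F(\pi).
\]
In particular, $F(\gr_K)$ is at least $1-1/e$ times the optimal utility for budget $K$.
\end{theorem}

The first assertion is immediate from~\eqref{eq:delta} and the lemma. For the second, consider the pairs that the greedy policy has not yet separated. The lemma shows that no single round of $\pi$ separates more of them than the next greedy round does.

\section{Extensions}
\label{sec:extensions}

The proof also gives two generalizations known from~\cite{GK}.

\subsection{Non-uniform Priors}
Let $p$ be a prior with support $\Omega$, and let the reward be the prior mass eliminated. Count a graph, a pair, and a triple with weights $p(g)$, $p(g)p(h)$, and $p(g)p(h)p(z)$, respectively. The injection proving Lemma~\ref{lem:swap} only permutes the entries of a triple, so it preserves weight. Equation~\eqref{eq:delta} and both proofs therefore hold with total weights in place of cardinalities.

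\subsection{Approximately Greedy Choices}
Suppose that each selected target has at least an $\alpha$ fraction of the largest benefit, where $0<\alpha\le1$. The chain~\eqref{eq:round} below then ends with ``$\le|A_t|/\alpha$''. This replaces $K$ by $K/\alpha$ in the recurrence that follows it, and the guarantee becomes $1-(1-\alpha/K)^t$.

\section{Conclusion}

We proved the near-optimality of greedy experiment design in linear non-Gaussian cyclic models directly from the definitions. Once the reward is read as a count of separated pairs, one swap gives diminishing returns and one double count gives the approximation guarantee.

\appendix

\section{Proofs of Section~\ref{sec:design}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:swap}}

Among the triples $(g,h,z)$ with $g(v)\neq h(v)$, the left side counts those in $T\times T\times S$, and the right side counts those in $S\times S\times T$. Map the former to the latter by
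\[
(g,h,z)\longmapsto
\begin{cases}
(g,h,z) & \text{if } z\in T,\\
(g,z,h) & \text{if } z\notin T \text{ and } z(v)\neq g(v),\\
(z,h,g) & \text{if } z\notin T \text{ and } z(v)=g(v).
\end{cases}
\]
In each case the first two entries of the image differ at $v$, and the last entry lies in $T$. The map is injective because it can be undone: if the image has an entry outside $T$, that entry is unique, and we swap it with the last one.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Adaptive monotonicity and submodularity.}
The right side of~\eqref{eq:delta} is nonnegative. If $\psi'$ extends $\psi$, then $\Omega_{\psi'}\subseteq\Omega_\psi$, so~\eqref{eq:delta} and Lemma~\ref{lem:swap} give $\Delta(v\mid\psi')\le\Delta(v\mid\psi)$.

\paragraph{Utility counts pairs.}
We may assume that the policies are deterministic, by fixing any random choices and averaging afterwards. We may also assume that $\pi$ uses all $K$ rounds, since extra targets cannot lower $f$.

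At any time, a policy partitions $\Omega$ into \emph{cells} according to the history each graph produces. The cell with observations $\psi$ is $\Omega_\psi$, because every graph with those outcomes leads the policy through the same choices. Say that a round \emph{separates} the ordered pair $(g,h)$ if $g$ and $h$ share a cell before that round but not after it. Equivalently, the round eliminates $h$ when $g$ is true. Let $A_t$ be the set of pairs separated by greedy round $t$, and $B_s$ the set separated by round $s$ of $\pi$. A policy separates each pair at most once, so summing over the true graph gives
\[
a_t:=|A_1|+\dots+|A_t|=|\Omega|\,F(\gr_t),
\qquad
b:=|B_1\cup\dots\cup B_K|=|\Omega|\,F(\pi).
\]

\paragraph{Comparing two rounds.}
Fix $t$ and $s$, and let $A=A_1\cup\dots\cup A_{t-1}$. Let $S$ range over the greedy cells before round $t$. Let $T$ range over the cells of $\pi$ before round $s$, and let $v_T$ be the target that $\pi$ selects on $T$. A pair lies in $B_s\setminus A$ exactly when its members belong to a common piece $S\cap T$ and differ at $v_T$. Hence
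\begin{equation}\label{eq:round}
|B_s\setminus A|
=\sum_{S,T}c_{v_T}(S\cap T)
\le\sum_{S,T}\frac{|S\cap T|}{|S|}\,c_{v_T}(S)
\le\sum_S\max_{v\in\ce}c_v(S)
=|A_t|.
\end{equation}
The first inequality is Lemma~\ref{lem:swap}, and the second uses $\sum_T|S\cap T|=|S|$. The last equality holds because, by~\eqref{eq:delta}, the greedy target on $S$ maximizes $c_v(S)$.

\paragraph{Conclusion.}
Put $a_0=0$. Summing~\eqref{eq:round} over $s=1,\dots,K$ gives
\[
b\le|A|+K|A_t|=a_{t-1}+K(a_t-a_{t-1}),
\qquad\text{that is,}\qquad
b-a_t\le\bigl(1-\tfrac1K\bigr)(b-a_{t-1}).
\]
Therefore $b-a_t\le(1-1/K)^t\,b$, which is the stated bound. For $t=K$, use $(1-1/K)^K\le1/e$.
\qed

\end{document}
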